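\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\ve}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\qed}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\large\bf How the Number of Latent Factors Limits Regression and Kriging\\
with a Smooth Endogenous Covariate}
\author{Claude}
\date{Autonomous unpublished manuscript}
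\maketitle

\begin{abstract}
We consider a process observed at $p$ sites and $n$ times. It is the sum of a covariate effect with a spatially varying coefficient, a latent field with $d$ factors, and an independent nugget. The factors may depend on the covariate in any way. Suppose that there is one covariate, a Gaussian field of Mat\'ern-type smoothness $\nu$ (non-integer or infinite), that the sites are quasi-uniform in a $q$-dimensional cube, and that the coefficient is $\alpha$-H\"older. For $p\to\infty$ and $n\ge 2d+25$, we show that the minimax rate for the coefficient at an unmonitored location is
\[
(np)^{-\alpha/(2\alpha+2\rho+q)}+p^{-\alpha/q},\qquad \rho=\min(\nu,r_k).
\]
Here $r_k$ is the largest $r$ for which there are at most $k$ monomials of degree below $r$, with $k=2d$ for arbitrary loadings and $k=d$ for loadings that are uniformly smooth after normalization. In the plane, with $\nu=\infty$, the exponent therefore drops whenever $k$ reaches a triangular number. For smooth loadings, the same rate plus $p^{-1/2}$ is minimax for kriging the latent field, with the squared error averaged over time. We also find the optimal length of honest confidence intervals when the number of factors is overstated. One spare factor already changes its exponent, even if the true factors are Gaussian and independent of the covariate.
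\end{abstract}

\section{Introduction}

A kriging model usually has three parts: a regression on observed covariates, a latent correlated field, and a nugget. When the process is observed repeatedly, the dependence in the latent field can be learned from the data. Huang, Yao and Zhang (2016), hereafter HYZ, do so under the assumption that the field is driven by $d$ factors with unknown loading functions. Their regression coefficient $\beta(\cdot)$ varies over space. They fit it by least squares at each of $p$ sites from $n$ time points, and smooth the fits with a bandwidth $h$. This gives an error $O_p(h^2+n^{-1/2})$ at a new location. Their kriging theory is then stated with the regression term removed. They point out in their Section 3.4 that least squares converges to a different function if the covariate is correlated with the latent field. It is natural to ask whether the low-dimensional structure can be used to recover the true coefficient and the true latent field in that case, and how accurately.

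Work on panel regression with interactive fixed effects suggests that nothing should be lost in the rate. A constant slope can be estimated at the rate $(np)^{-1/2}$; see Pesaran (2006) and Bai (2009). Moon and Weidner (2015) give conditions under which overstating the number of factors does not even change the limit distribution. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors, while Feng et al.\ (2018) and Chernozhukov et al.\ (2018) allow non-constant slopes. Such results rest on non-collinearity conditions, which require a fixed share of the variation in the covariate to survive the removal of a low-rank part. In spatial statistics, the role of the scale and smoothness of a confounded covariate is studied by Paciorek (2010), Datta and Stein (2025) and Huang (2026), for a constant slope. Wu and Franks (2025) study identification under factor confounding when the covariate has site-specific noise.

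In this paper we show that the rate does change for a spatially varying coefficient and a spatially continuous covariate, and we determine it. A varying coefficient has to be estimated in a shrinking window, and in such a window a continuous field is nearly of low rank. Consider the plane, a coefficient with two derivatives as in HYZ, and an infinitely smooth covariate. Let $r_k$ be the largest integer $r$ with $r(r+1)/2\le k$, and put
\[
\psi_k=(np)^{-1/(3+r_k)}+p^{-1}.
\]
We obtain three results. First, the minimax rate for $\beta$ at an unmonitored location is $\psi_d$ if the normalized loadings are smooth, as they are in HYZ, and $\psi_{2d}$ if the loadings are arbitrary. It is $\psi_0$ if there are exactly $d$ Gaussian factors which have smooth loadings, are not too weak, and are independent of the covariate. When $n\asymp p$, the rate $n^{-1/2}$ of HYZ can thus be improved to $n^{-2/3}$ in this exogenous case, while under endogeneity no estimator attains it once $d\ge3$. Second, suppose that a confidence interval is valid for all models with at most $d$ factors, and that in truth there are $d_0$ exogenous factors of the kind just described. Its best possible length is then of order $\psi_{d-d_0}$. Third, for smooth loadings, the minimax rate for kriging the latent field is $p^{-1/2}+\psi_d$ in time-averaged loss. No logarithmic factors are lost. We know of no earlier regression result with latent factors in which the number of factors enters the exponent of the minimax rate.

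The results are proved for a single Gaussian covariate, quasi-uniform sites and an independent nugget. They cover every spatial dimension, every H\"older exponent of the coefficient, and every non-integer or infinite smoothness of the covariate. The number $n$ may stay fixed, provided that $n\ge2d+25$.

Several ingredients come from elsewhere. The rank $2d$ appears in the non-collinearity condition of Moon and Weidner (2015). That the eigenvalues of a smooth kernel on a small set are grouped by polynomial degree is known from the flat limit of kernel matrices (Barthelm\'e and Usevich, 2021); we prove the sample version that we need. Removing factors by a contrast over time is the quasi-differencing idea, as in Ahn, Lee and Schmidt (2013). Using cross-sectional averages in place of factors is due to Pesaran (2006), and we follow HYZ in splitting the sites into two sets. The lower bounds use Le Cam's two-point method (Tsybakov, 2009, Chapter 2), applied to intervals as in Low (1997). Our estimators are built from the middle eigenvalue of a $(2d+1)\times(2d+1)$ matrix, which $d$ factors of any strength cannot move outside the local range of the coefficient.

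Section 2 describes the models and the source of the difficulty. Sections 3 and 4 construct the estimators, the interval and the kriging predictor. The lower and upper bounds are stated in Section 5, and Section 6 compares them with the rates of HYZ. The longer proofs are in the Appendix.

\section{Models}

\subsection{Setting}

Let $\cS=[0,1]^q$; HYZ have $q=2$. We observe $y_t(s_i)$ and $z_t(s_i)$ for $t\le n$ at deterministic sites $s_1,\dots,s_p\in\cS$, where
\begin{equation}\label{model}
y_t(s)=z_t(s)\beta(s)+\xi_t(s)+\ve_t(s),\qquad
\xi_t(s)=\sum_{j=1}^d a_j(s)x_{tj}.
\end{equation}
The covariate $z_t(s)$ is scalar. The coefficient $\beta$ and the loadings $a_j$ are unknown deterministic functions, the $x_{tj}$ are latent factors, and $\ve_t(s)$ is the nugget. The targets are $\beta(s_0)$ and $\xi_t(s_0)$ at a further location $s_0\in\cS$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The order of a multi-index $\kappa$ is $|\kappa|$. For $\alpha>0$, $\|\varphi\|_\alpha$ is the H\"older norm on $\cS$. It is the sum of the sup norms of the derivatives of order below $\alpha$ and the H\"older seminorms, with exponent $\alpha+1-\lceil\alpha\rceil$, of the highest of these. All cubes are closed and axis-parallel.

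Fix $L>0$, $\delta\in[0,1)$ and the law of $z$. We consider three nested classes of models.
\begin{itemize}
\item $\cA_d$ (\emph{arbitrary loadings}). Here $\|\beta\|_\alpha\le L$, the $a_j$ are any continuous functions, possibly zero, and the $x_{tj}$ are any random variables. They may depend on $z$ in any way.
\item $\cR_d$ (\emph{regular loadings}). In addition,
\begin{equation}\label{regular}
\|\varphi\|_\alpha\le L\|\varphi\|_\infty\quad\text{for all }\varphi\in\operatorname{span}(a_1,\dots,a_d).
\end{equation}
\item $\cE_d$ (\emph{exogenous factors}). In addition, the $a_j$ are orthonormal in $L_2(\cS)$. The vector $(x_{tj})_{t\le n,\,j\le d}$ is centred Gaussian and independent of $z$, and its covariance matrix has all its eigenvalues in $[p^{-\delta}/L,\,Lp^{-\delta}]$.
\end{itemize}
Inequality (\ref{regular}) holds if the loadings are orthonormal with $\|a_j\|_\alpha\le L/\sqrt d$. For $\alpha=2$ it is a uniform version of Condition 4 of HYZ. It does not restrict the strength of the factors. In $\cE_d$ the constant $\delta$ is the strength index of HYZ, and $\delta=0$ means strong factors. For $d=0$ all three classes consist of the models with no latent field.

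\subsection{A finite dimensional representation for a local change in $\beta$}

Suppose that $\beta$ is changed by a function $g$ supported within distance $h$ of $s_0$. Expanding the covariate at $s_0$, with remainder $R_t$, gives
\begin{equation}\label{absorb}
g(s)z_t(s)=\sum_{|\kappa|<r}g_\kappa(s)D^\kappa z_t(s_0)+g(s)R_t(s),
\qquad g_\kappa(s)=g(s)\frac{(s-s_0)^\kappa}{\kappa!}.
\end{equation}
The sum is a latent field with $\binom{r+q-1}{q}$ factors. If the model can absorb it, only $gR_t$ is visible in the data. For a covariate of smoothness $\nu\in(0,\infty]$, this leads us to define, for $k\ge0$,
\begin{equation}\label{psi}
r_k=\max\Big\{r\ge0:\binom{r+q-1}{q}\le k\Big\},\quad
\rho_k=\min(\nu,r_k),\quad
\psi_k=(np)^{-\frac{\alpha}{2\alpha+2\rho_k+q}}+p^{-\frac\alpha q}.
\end{equation}
Since $\rho_0=0$, the first term of $\psi_0$ is the rate of Stone (1980) for $np$ observations. For $k\ge1$ it is the rate of an inverse problem with degree of ill-posedness $\rho_k$. The matching bandwidth is
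\[
h_k=\max\big\{(np)^{-1/(2\alpha+2\rho_k+q)},\ C_1p^{-1/q}\big\},
\]
where $C_1$ is a sufficiently large constant. It satisfies
\begin{equation}\label{balance}
(np\,h_k^{q+2\rho_k})^{-1/2}\le h_k^\alpha\asymp\psi_k .
\end{equation}

\section{Estimation}

\subsection{Estimation with arbitrary loadings}

Let $y_i,z_i,\xi_i,\ve_i\in\RR^n$ be the time series at site $s_i$. For a cube $Q$ containing $p_Q$ sites, let $Y_Q,Z_Q,\Xi_Q,E_Q$ be the $p_Q\times n$ matrices with these series as rows. For a function $\varphi$, $\diag(\varphi)$ is the diagonal matrix of its values at the sites in $Q$. Thus $Y_Q=\diag(\beta)Z_Q+\Xi_Q+E_Q$.

Let $\lambda_{Q,1}\ge\lambda_{Q,2}\ge\cdots$ be the singular values of $Z_Q$. Collect the first $2d+1$ of them in a diagonal matrix $\Lambda_Q$, and their left and right singular vectors in $U_Q$ and $V_Q$. For all cubes that we use, $\Lambda_Q$ is almost surely invertible by Proposition \ref{prop} below. For a $p_Q\times n$ matrix $N$, put
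\[
[N]_Q=U_Q'NV_Q\Lambda_Q^{-1},
\]
and let $\med_Q(N)$ be the middle, that is the $(d+1)$-th largest, eigenvalue of $([N]_Q+[N]_Q')/2$.

\begin{lemma}\label{median}
Let $N=\diag(b)Z_Q+N_1+N_2$, where $b\in\RR^{p_Q}$ and $N_1$ has rank at most $d$. Then
\[
\min_i b_i-\|[N_2]_Q\|\ \le\ \med_Q(N)\ \le\ \max_i b_i+\|[N_2]_Q\|.
\]
\end{lemma}

To see this, note that $[N]_Q=U_Q'\diag(b)U_Q+[N_1]_Q+[N_2]_Q$. The kernel of $[N_1]_Q$ has dimension at least $d+1$. For unit vectors $u$ in this kernel, $u'[N]_Qu$ lies between the two stated bounds. Since the matrix has order $2d+1$, the two forms of the Courant--Fischer theorem give the two inequalities.

\begin{lemma}\label{sign}
There is an integer $M$, depending only on $\alpha,d,q$ and $L$, with the following property. Divide a cube $H$ into $M^q$ congruent cubes, called its cells. Let $\varphi$ be a polynomial of degree at most $\max(\alpha,r_{2d})$, or let $H=\cS$ and $\|\varphi\|_\alpha\le L\|\varphi\|_\infty$. Then there is a cell on which $\varphi$ has constant sign and $|\varphi|\ge\frac12\sup_H|\varphi|$.
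\end{lemma}

Indeed, once $H$ is rescaled to the unit cube and $\varphi$ to unit sup norm, these functions form an equicontinuous family. For large $M$, any cell containing a maximizer of $|\varphi|$ will do.

We fix this $M$. Take a cube $H\subset\cS$ of side $h$ which contains $s_0$. Below, $Q$ runs over the cells of $H$, and $P$ runs over the polynomials of degree less than $\alpha$. Our first estimator is
\begin{equation}\label{estA}
\wh\beta(s_0)=\wh P(s_0),\qquad
\wh P\in\arg\min_P\max_Q\big|\med_Q\{Y_Q-\diag(P)Z_Q\}\big|.
\end{equation}
Minimizers are always chosen measurably.

\subsection{Estimation with regular loadings}

Estimator (\ref{estA}) divides by $\lambda_{Q,2d+1}$. Under (\ref{regular}) the factors are felt far from $s_0$, and distant sites can be used to replace this divisor by $\lambda_{Q,d+1}$. Let $\cV_Q\subset\RR^n$ be the span of the first $d+1$ columns of $V_Q$. It contains a unit vector orthogonal to all $d$ factor series. We estimate such a vector without estimating $\beta$.

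Call the $M^q$ cells of the whole region $\cS$ \emph{blocks}, and denote them by $B$. For $v\in\RR^n$, let
\begin{equation}\label{Phi}
\Phi(v)=\max_B\big|\med_B\{\diag(Y_Bv)Z_B-\diag(Z_Bv)Y_B\}\big|.
\end{equation}
The function $\beta$ cancels exactly from the matrix in braces, which equals
\begin{equation}\label{cancel}
\diag(\Xi_Bv)Z_B-\diag(Z_Bv)\Xi_B+\{\diag(E_Bv)Z_B-\diag(Z_Bv)E_B\}.
\end{equation}
The second term has rank at most $d$. By Lemma \ref{median}, $\Phi(v)$ therefore measures how much of the latent field is left after applying the contrast $v$. Let $\wh v_Q$ minimize $\Phi$ over the unit sphere of $\cV_Q$, and put
\[
m_Q(P;v)=\frac{(Z_Qv)'\{Y_Q-\diag(P)Z_Q\}v}{|Z_Qv|^2}.
\]
Our second estimator is
\begin{equation}\label{estB}
\wt\beta(s_0)=\wt P(s_0),\qquad
\wt P\in\arg\min_P\max_Q|m_Q(P;\wh v_Q)|.
\end{equation}
After the singular value decompositions, all minimizations in (\ref{estA}) and (\ref{estB}) are in dimensions that do not grow with $n$ or $p$.

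\subsection{A confidence interval}

Let $P_\beta$ be the Taylor polynomial of $\beta$ at $s_0$ of degree less than $\alpha$. Let $C_L$ be a constant such that $\|\beta\|_\alpha\le L$ implies $\sup_H|\beta-P_\beta|\le C_Lh^\alpha$. Given a bound $\sigma^2$ on the nugget variances and $\gamma\in(0,1/3)$, put
\begin{equation}\label{zeta}
\zeta^2=\sum_B\lambda_{B,2d+1}^{-4}\sum_{s_i\in B}|z_i|^4,\qquad
T^2=8(d+1)^3M^q\sigma^2/\gamma .
\end{equation}
Call $P$ \emph{admissible} at bandwidth $h$ if, for each cell $Q$, some unit vector $v\in\cV_Q$ satisfies
\begin{equation}\label{admiss}
\Phi(v)\le T\zeta,\qquad |m_Q(P;v)|\le C_Lh^\alpha+T/|Z_Qv|.
\end{equation}
Let $I_k$ be the set of values $P(s_0)$ of the polynomials admissible at bandwidth $h_k$. Our interval $\wh I$ is the closed convex hull of $I_0\cap\dots\cap I_d$. An empty interval has length zero.

\section{Kriging}

We now predict the vector $\xi_0=(\xi_1(s_0),\dots,\xi_n(s_0))'$. Split the sites into two sets $\cS_1$ and $\cS_2$ which are both quasi-uniform; a construction is given in the proof of Theorem \ref{thkrig}. Using only the data on $\cS_1$ and the bandwidth $h_d$, compute $\wt\beta(s_i)$ by (\ref{estB}) for every site $s_i$. Form the residual series $y_i^*=y_i-\wt\beta(s_i)z_i$.

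For each block $B$, average the $y_i^*$ over $s_i\in\cS_1\cap B$. Let $\Pi$ be the orthogonal projection of $\RR^n$ onto the span of these $M^q$ averages. Next, let $H\ni s_0$ have side $h_d$. Let $w_i$, $s_i\in\cS_2\cap H$, be the weights which give the value at $s_0$ of the least squares polynomial fit of degree less than $\alpha$ on these sites. The predictor is
\begin{equation}\label{krig}
\wh\xi_0=\Pi\sum_{s_i\in\cS_2\cap H}w_iy_i^* .
\end{equation}

\section{Asymptotic properties}

\subsection{On the covariate in a small window}

The following conditions are assumed in all the results.

\begin{quote}
{\bf Condition 1.} For a constant $C_0\ge1$, every cube in $\cS$ of side $\ell\ge C_0p^{-1/q}$ contains between $p\ell^q/C_0$ and $C_0p\ell^q$ sites. Moreover $\min_{i\ge1}|s_i-s_0|\ge p^{-1/q}/C_0$.

{\bf Condition 2.} The process $z$ is centred Gaussian. For all finite sets of points $u_j\in\cS$ and real weights $w_{tj}$,
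\[
\operatorname{Var}\Big\{\sum_{t,j}w_{tj}z_t(u_j)\Big\}\asymp
\sum_t\int_{\RR^q}\Big|\sum_jw_{tj}e^{\ii\omega'u_j}\Big|^2f(\omega)\,d\omega,
\]
with fixed constants. Either $f(\omega)\asymp(1+|\omega|^2)^{-\nu-q/2}$ for a non-integer $\nu>0$, or $f\ge0$ is bounded away from zero near the origin and has finite moments of all orders. In the second case we put $\nu=\infty$.

{\bf Condition 3.} Given the covariate field and the factors, the $\ve_t(s_i)$ are independent, with mean zero and unknown variances at most $\sigma^2$, where $\sigma>0$.
\end{quote}

The last part of Condition 1 is needed only for the term $p^{-\alpha/q}$ in the lower bounds. Condition 2 holds, for example, if the covariance of $z$ is the product of a Mat\'ern or squared exponential covariance in space and a covariance in time whose spectral density is bounded away from zero and infinity. It does not require stationarity. Condition 3 is understood to be part of the definition of $\cA_d$, $\cR_d$ and $\cE_d$.

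Throughout, $d\ge1$ is fixed, $p$ is sufficiently large, and $n\ge2d+25$ is otherwise arbitrary. We assume $L\ge L_0$, where $L_0$ depends only on $\alpha,d,q$ and Condition 2. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $p$, $s_0$ or the model within a class.

\begin{proposition}\label{prop}
Let $0\le k\le2d$.
\begin{itemize}
\item[(i)] Let $r=\min(r_k,\lceil\nu\rceil)$. The mean square derivatives $D^\kappa z_t(s_0)$, $|\kappa|<r$, exist, and there are at most $k$ of them. Their covariance matrix has eigenvalues in $[c,C]$. The remainder in (\ref{absorb}) satisfies $\E R_t(s)^2\le C|s-s_0|^{2\rho_k}$.
\item[(ii)] For every cube $Q\subset\cS$ of side $\ell\ge MC_0p^{-1/q}$,
\[
\big(\E\lambda_{Q,k+1}^{-24}\big)^{1/24}\le C(np\,\ell^{q+2\rho_k})^{-1/2}.
\]
\end{itemize}
\end{proposition}

\subsection{On the regression coefficient}

\begin{theorem}\label{thlow}
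Let $(\mathcal C,k)$ be any of $(\cA_d,2d)$, $(\cR_d,d)$ and $(\cE_d,0)$. Then
\[
\inf_{\check\beta}\ \sup_{\mathcal C}\ \PP\{|\check\beta-\beta(s_0)|\ge c\psi_k\}\ge1/4,
\]
where the infimum is over all estimators. This remains true if the nugget is known to be i.i.d.\ $N(0,\sigma^2)$.
\end{theorem}

All three bounds are attained.

\begin{theorem}\label{thup}
\begin{itemize}
\item[(i)] With $h=h_{2d}$, \ $\sup_{\cA_d}\E\{\wh\beta(s_0)-\beta(s_0)\}^2\le C\psi_{2d}^2$.
\item[(ii)] With $h=h_d$, \ $\sup_{\cR_d}\E\{\wt\beta(s_0)-\beta(s_0)\}^2\le C\psi_d^2$.
\item[(iii)] With $h=h_0$, \ $\wt\beta(s_0)-\beta(s_0)=O_p(\psi_0)$ uniformly over $\cE_d$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem1}
\rm (i) The lower bound for $\cR_d$ does not rely on weak factors. It uses two models with exactly $d$ strong factors, and it holds even if the factors are observed. Let $q=\alpha=2$, and let the fields $z_t$ be i.i.d.\ over time. Then both models are Gaussian and i.i.d.\ over time. They satisfy Conditions 1 and 4 of HYZ, and also their Condition 2 with $\delta=0$ for any split of the sites into two quasi-uniform sets.

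(ii) The lower bounds also apply when there are further covariates independent of the nugget, since their coefficients can be set to zero. We have proved the upper bounds for one covariate only. A covariate with a nugget of its own is excluded by Condition 2.
\end{remark}

In the least favourable models for $\cA_d$ and $\cR_d$, some factors are derivatives of the covariate at $s_0$. This is an extreme form of endogeneity. The next theorem shows that the mere possibility of it affects inference at ordinary models, as soon as the bound $d$ exceeds the true number of factors.

\begin{theorem}\label{thci}
Let $\gamma\in(0,1/3)$ and $0\le d_0\le d$.
\begin{itemize}
\item[(i)] Let $I$ be any interval which covers $\beta(s_0)$ with probability at least $1-\gamma$ throughout $\cA_d$. Consider any model in $\cA_{d_0}$ with $\|\beta\|_\alpha\le L/2$ and an i.i.d.\ $N(0,\sigma^2)$ nugget independent of $(z,x)$. Under this model,
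\[
\PP\{\operatorname{length}(I)\ge c_\gamma\psi_{d-d_0}\}\ge1-3\gamma
\]
for a constant $c_\gamma>0$.
\item[(ii)] The interval $\wh I$, which does not use $d_0$, covers $\beta(s_0)$ with probability at least $1-\gamma$ throughout $\cA_d$. Its length is $O_p(\psi_{d-d_0})$ uniformly over $\cE_{d_0}$, and $O_p(\psi_d)$ uniformly over $\cR_d$.
\end{itemize}
\end{theorem}

\subsection{On kriging}

Let $\cR_d^*$ consist of the models in $\cR_d$ with $\E\sup_s\xi_t(s)^2\le L^2$ for all $t$.

\begin{theorem}\label{thkrig}
The predictor (\ref{krig}) satisfies
\[
\sup_{\cR_d^*}\ \E\,n^{-1}|\wh\xi_0-\xi_0|^2\le C(p^{-1}+\psi_d^2).
\]
Conversely, every predictor $\check\xi$ satisfies
\[
\sup_{\cR_d^*}\ \PP\{n^{-1}|\check\xi-\xi_0|^2\ge c(p^{-1}+\psi_d^2)\}\ge1/4 .
\]
The lower bound also holds for the squared error at any single time $t$.
\end{theorem}

\begin{remark}
\rm (i) If $\beta$ is known, the same proof with bandwidth $h_0$ gives the upper bound $C(p^{-1}+\psi_0^2)$. Compare the rates of Amini and Wainwright (2012) for smooth loadings without covariates. The dependence of the exponent on $d$ is therefore caused entirely by the regression term.

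(ii) The term $\psi_d$ is the cost of separating $\xi_t(s_0)$ from $z_t(s_0)\beta(s_0)$. This separation is needed to interpret either part, or to predict the response under a changed covariate value. We do not claim that $\psi_d$ is a lower bound for predicting their sum.
\end{remark}

\section{Numerical values of the rates}

Take $q=\alpha=2$, as in HYZ, so that $\psi_k=(np)^{-1/(3+\rho_k)}+p^{-1}$. Table \ref{tab} lists the exponents for $\nu=\infty$. For finite $\nu$, any entry smaller than $1/(3+\nu)$ is replaced by $1/(3+\nu)$.

\begin{table}[ht]
\centering
\caption{The exponent $a$ in the minimax rate $(np)^{-a}+p^{-1}$ for $\beta(s_0)$.}\label{tab}
\medskip
\begin{tabular}{l|ccccccc}
\hline
Number of factors $d$ & 1 & 2 & 3 & 4 & 5 & 6 & 10\\ \hline
Exogenous factors, $\cE_d$ & 1/3 & 1/3 & 1/3 & 1/3 & 1/3 & 1/3 & 1/3\\
Regular loadings, $\cR_d$ & 1/4 & 1/4 & 1/5 & 1/5 & 1/5 & 1/6 & 1/7\\
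Arbitrary loadings, $\cA_d$ & 1/4 & 1/5 & 1/6 & 1/6 & 1/7 & 1/7 & 1/8\\ \hline
\end{tabular}
\end{table}

A kernel window at $s_0$ contains a site only if $h\ge cp^{-1/2}$. The bound $h^2+n^{-1/2}$ in Section 4.1 of HYZ is thus at best of order $p^{-1}+n^{-1/2}$. Over $\cE_d$, Theorem \ref{thup} improves it whenever $n=o(p^2)$. Over $\cR_d$ it still improves it when $n=o(p^{2/(1+\rho_d)})$, in spite of the endogeneity. On the other hand, by Theorem \ref{thlow} no estimator attains that bound over $\cR_d$ when
\[
p^{2/(1+\rho_d)}\ll n\ll p^{2+\rho_d}.
\]

For kriging, let $n\asymp p$. With strong factors and the best bandwidth, Theorem 2 of HYZ bounds the error for $\xi_t(s_0)$ by $O_p(p^{-2/5})$ once the regression term is removed. With an unknown coefficient, the rate in Theorem \ref{thkrig} is $p^{-1/2}+p^{-2/(3+\rho_d)}$. This is of larger order than $p^{-2/5}$ exactly when $d\ge6$ and $\nu>2$. In that case no method can extend their kriging rate uniformly to endogenous covariates.

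\section*{References}
\begin{description}\itemsep0pt
\item Ahn, S. C., Lee, Y. H. and Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. {\sl Journal of Econometrics}, {\bf 174}, 1--14.
\item Amini, A. A. and Wainwright, M. J. (2012). Sampled forms of functional PCA in reproducing kernel Hilbert spaces. {\sl The Annals of Statistics}, {\bf 40}, 2483--2510.
\item Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. {\tt arXiv:2210.06639}.
\item Bai, J. (2009). Panel data models with interactive fixed effects. {\sl Econometrica}, {\bf 77}, 1229--1279.
\item Barthelm\'e, S. and Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. {\sl SIAM Journal on Matrix Analysis and Applications}, {\bf 42}, 17--57.
\item Chernozhukov, V., Hansen, C., Liao, Y. and Zhu, Y. (2018). Inference for heterogeneous effects using low-rank estimation of factor slopes. {\tt arXiv:1812.08089}.
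\item Datta, A. and Stein, M. L. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. {\tt arXiv:2506.09267}.
\item Feng, S., Li, G., Peng, H. and Tong, T. (2018). Varying coefficient panel data model with interactive fixed effects. {\tt arXiv:1803.02714}.
\item Huang, D., Yao, Q. and Zhang, R. (2016). Krigings over space and time based on latent low-dimensional structures. {\tt arXiv:1609.06789}.
\item Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. {\tt arXiv:2611.38577}.
\item Low, M. G. (1997). On nonparametric confidence intervals. {\sl The Annals of Statistics}, {\bf 25}, 2547--2554.
\item Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. {\sl Econometrica}, {\bf 83}, 1543--1579.
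\item Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. {\sl Statistical Science}, {\bf 25}, 107--125.
\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. {\sl Econometrica}, {\bf 74}, 967--1012.
\item Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. {\sl The Annals of Statistics}, {\bf 8}, 1348--1360.
\item Tsybakov, A. B. (2009). {\sl Introduction to Nonparametric Estimation}. Springer, New York.
\item Wu, J. and Franks, A. (2025). A latent factor panel approach to spatiotemporal causal inference. {\tt arXiv:2509.10974}.
\item Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? {\tt arXiv:1910.10382}.
\end{description}

\section*{Appendix: Technical proofs}
\setcounter{equation}{0}
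\renewcommand{\theequation}{A.\arabic{equation}}

By Lemma \ref{sign} and Condition 1, for every cube $Q\subset\cS$ of side at least $MC_0p^{-1/q}$ and every polynomial $\varphi$ of degree at most $\max(\alpha,r_{2d})$,
\begin{equation}\label{norming}
p_Q^{-1}\sum_{s_i\in Q}\varphi(s_i)^2\ge c\sup_Q\varphi^2 .
\end{equation}

\noindent{\bf Proof of Proposition \ref{prop}.}
(i) For $r=0$ we have $R_t=z_t$, whose variance is bounded. Let $r\ge1$. Let $\mathcal H$ be the closure in $L_2(f)$ of the real linear span of the functions $\omega\mapsto e^{\ii\omega's}$, $s\in\cS$. By Condition 2, the map $e^{\ii\omega's}\mapsto z_t(s)$ extends to a linear map from $\mathcal H$ into $L_2(\PP)$ which is bounded above and below.

If $|\kappa|<r$, then $|\kappa|<\nu$ and $\int|\omega|^{2|\kappa|}f<\infty$. By dominated convergence, $(\ii\omega)^\kappa e^{\ii\omega's_0}$ is a limit in $\mathcal H$ of difference quotients. Its image is $D^\kappa z_t(s_0)$. The Gram matrix of these functions does not depend on $s_0$. It is nonsingular because $f>0$ on an open set. Their number is at most $k$ by the definition of $r_k$.

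For real $\theta$ we have $|e^{\ii\theta}-\sum_{j<r}(\ii\theta)^j/j!|\le2\min(|\theta|^r,|\theta|^{r-1})$. Hence, with $u=|s-s_0|$,
\[
\E R_t(s)^2\le C\int\min\{|u\omega|^{2r},|u\omega|^{2r-2}\}f(\omega)\,d\omega .
\]
If $r<\nu$, then $r=\rho_k$ and the integral is at most $Cu^{2r}$. Otherwise $r-1<\nu<r$ and $\rho_k=\nu$. We then use $f(\omega)\le C|\omega|^{-2\nu-q}$ and change variables to $u\omega$, which gives $u^{2\nu}$ times a convergent integral.

(ii) Now let $r=r_k$, and let $u_i\in[0,1]^q$ be the sites in $Q$ after translating and rescaling $Q$ to the unit cube. Take a polynomial $\varphi$ of degree at most $r$ with $p_Q^{-1}\sum_i\varphi(u_i)^2=1$, and put
\[
F(\theta)=p_Q^{-1}\sum_i\varphi(u_i)e^{\ii\theta'u_i}.
\]
By (\ref{norming}), the coefficients $\varphi_\kappa$ of $\varphi$ are bounded by $C$. Since
\[
1=\sum_{|\kappa|\le r}\varphi_\kappa\ p_Q^{-1}\sum_i\varphi(u_i)u_i^\kappa ,
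\]
the Taylor polynomial $F_r$ of $F$ at zero, of degree $r$, has a coefficient of modulus at least $c$. By the equivalence of norms on polynomials, the root mean square of $F_r$ over the ball $|\theta|\le b$ is at least $cb^r$ for $b\le1$. Also $|F(\theta)-F_r(\theta)|\le C|\theta|^{r+1}$. So there is a constant $b_0\in(0,1]$ such that
\[
\int_{|\theta|\le b}|F(\theta)|^2d\theta\ge cb^{q+2r}\qquad(0<b\le b_0).
\]
We take $b_0$ so small that $f\ge c$ on $|\omega|\le b_0$. If $r<\nu$, use the last display with $b=b_0\ell$. If $r>\nu$, use it with $b=b_0$, and note that $f\ge c\ell^{2\nu+q}$ on $|\omega|\le b_0/\ell$. In both cases $\int|F(\ell\omega)|^2f(\omega)d\omega\ge c\ell^{2\rho_k}$. By homogeneity, every vector $w$ of values at the sites in $Q$ of a polynomial of degree at most $r$ satisfies
\begin{equation}\label{var}
\int\Big|\sum_iw_ie^{\ii\omega's_i}\Big|^2f(\omega)\,d\omega\ge c\,p_Q\ell^{2\rho_k}|w|^2 .
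\end{equation}

By (\ref{norming}), these vectors form a space of dimension $\binom{r+q}{q}\ge k+1$. Let $W$ have $k+1$ orthonormal columns in this space. By (\ref{var}) and Condition 2, the entries of the $(k+1)\times n$ Gaussian matrix $W'Z_Q$ have a covariance matrix with smallest eigenvalue at least $\tau^2=cp\ell^{q+2\rho_k}$. So $W'Z_Q$ has the law of $A=\tau\Gamma+\Gamma_1$, where $\Gamma$ has i.i.d.\ standard normal entries and $\Gamma_1$ is independent of $\Gamma$.

Let $\Delta_j$ be the distance from row $j$ of $A$ to the span of the other rows. Given those rows and $\Gamma_1$, the variable $\Delta_j^2/\tau^2$ is noncentral chi-squared with at least $n-k\ge25$ degrees of freedom. It is stochastically at least $\chi^2_{n-k}$, so
\[
\E\Delta_j^{-24}\le\tau^{-24}\prod_{l=1}^{12}(n-k-2l)^{-1}\le C(n\tau^2)^{-12}.
\]
The $(k+1)$-th singular value of $Z_Q$ is at least that of $W'Z_Q$. The inverse square of the smallest singular value of $A$ is at most $\operatorname{tr}\{(AA')^{-1}\}=\sum_j\Delta_j^{-2}$. This proves (ii).\qed

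\noindent{\bf Proof of Theorem \ref{thlow}.}
We first describe a construction for any $0\le k\le2d$. Let $r$ be as in Proposition \ref{prop}(i). Put $h=(np)^{-1/(2\alpha+2\rho_k+q)}$ if this number is at least $p^{-1/q}$, and $h=p^{-1/q}/C_0$ otherwise. In both cases $h^\alpha\asymp\psi_k$. Fix an infinitely differentiable $K$ with $K(0)=1$ and $K(u)=0$ for $|u|\ge1$. For a small constant $\epsilon>0$, let
\[
g(s)=\epsilon h^\alpha K\{(s-s_0)/h\}.
\]
Then $g$ and the functions $g_\kappa$ in (\ref{absorb}) have H\"older norms at most $C\epsilon$.

Consider two models built on the same covariate field and the same latent variables, with an independent i.i.d.\ $N(0,\sigma^2)$ nugget. Suppose that their coefficients differ by $g$ and that their signals $z_t\beta+\xi_t$ differ by $gR_t$. Let $\PP_0$ and $\PP_1$ be the joint laws of the data, the covariate field and the latent variables. Their Kullback--Leibler divergence is
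\[
\frac1{2\sigma^2}\sum_{t,i}g(s_i)^2\,\E R_t(s_i)^2 .
\]
For the first choice of $h$, $g$ is nonzero at no more than $Cph^q$ sites. By Proposition \ref{prop}(i), the divergence is then at most $C\epsilon^2np\,h^{q+2\alpha+2\rho_k}=C\epsilon^2$. For the second choice, $g$ vanishes at every site and the divergence is zero. By Pinsker's inequality,
\begin{equation}\label{tv}
\operatorname{TV}(\PP_0,\PP_1)\le C\epsilon,\qquad\text{while}\qquad g(s_0)\ge c\epsilon\psi_k .
\end{equation}
Any estimator errs by at least $g(s_0)/2$ with probability at least $(1-\operatorname{TV})/2$ under one of the two models. This is at least $1/4$ for small $\epsilon$. It remains to find such a pair in each class.

For $\cA_d$, take $k=2d$. Split the multi-indices with $|\kappa|<r$ into two sets $J_0$ and $J_1$, each of size at most $d$. The two models are
\[
\beta=0,\quad\xi_t=\sum_{\kappa\in J_0}g_\kappa D^\kappa z_t(s_0)
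\qquad\text{and}\qquad
\beta=g,\quad\xi_t=-\sum_{\kappa\in J_1}g_\kappa D^\kappa z_t(s_0).
\]
By (\ref{absorb}), their signals differ by $gR_t$.

For $\cR_d$, take $k=d$. List the multi-indices with $|\kappa|<r$ as $\kappa(1),\dots,\kappa(d')$, where $1\le d'\le d$ and $\kappa(1)=0$. Let $x_{tj}=D^{\kappa(j)}z_t(s_0)$ for $j\le d'$, and let the other factors be i.i.d.\ standard normal and independent of $z$. Fix polynomials $a_1^0\equiv1,a_2^0,\dots,a_d^0$ which are orthonormal in $L_2(\cS)$. The first model has $\beta=0$ and $a_j=a_j^0$. The second has $\beta=g$, with $a_j=a_j^0-g_{\kappa(j)}$ for $j\le d'$ and $a_j=a_j^0$ otherwise. Again the signals differ by $gR_t$. In both models, $\varphi=\sum_jb_ja_j$ satisfies
\[
\|\varphi\|_\alpha\le C|b|,\qquad\|\varphi\|_\infty\ge\|\varphi\|_{L_2}\ge(1-C\epsilon)|b|,
\]
where $C$ does not depend on $L$. So (\ref{regular}) holds for small $\epsilon$ and $L\ge L_0$. The factor covariance matrix has eigenvalues in $[c,C]$, so both models also lie in $\cR_d^*$ for $L\ge L_0$.

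For $\cE_d$, take $k=0$, so that $R_t=z_t$. Use the loadings $a_j^0$ and i.i.d.\ $N(0,p^{-\delta})$ factors independent of $z$, with $\beta=0$ and $\beta=g$.\qed

The upper bounds use the following deterministic fact.

\begin{lemma}\label{fit}
Let $H\ni s_0$ have side $h$, and let $e\ge0$. Suppose that, for every cell $Q$ of $H$ and every polynomial $P$ of degree less than $\alpha$, a number $m_Q(P)$ satisfies
\begin{equation}\label{bracket}
\min_Q(\beta-P)-e\le m_Q(P)\le\max_Q(\beta-P)+e .
\end{equation}
Write $m(P)$ for the largest of the $|m_Q(P)|$ over the cells. Then, for every $P$,
\begin{equation}\label{coercive}
|P(s_0)-\beta(s_0)|\le\sup_H|P-P_\beta|\le2\{m(P)+e+C_Lh^\alpha\}.
\end{equation}
Any minimizer $P$ of $m$ satisfies $|P(s_0)-\beta(s_0)|\le4(e+C_Lh^\alpha)$.
\end{lemma}

\noindent{\bf Proof.}
Apply Lemma \ref{sign} to $P_\beta-P$, and suppose that the sign on the resulting cell $Q$ is positive. On that cell, $\beta-P\ge\frac12\sup_H|P-P_\beta|-C_Lh^\alpha$. The left inequality in (\ref{bracket}) now gives (\ref{coercive}). For a negative sign use the right inequality. The last claim follows since $m(P_\beta)\le e+C_Lh^\alpha$.\qed

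The criteria in (\ref{estA}) and (\ref{estB}) are continuous in $P$, and we show below that they satisfy (\ref{bracket}). By (\ref{coercive}) they are coercive, so their minimizers exist.

\medskip
\noindent{\bf Proof of Theorem \ref{thup}.}
Put $\mu_Q=\|U_Q'E_QV_Q\|$. Since $U_Q$ and $V_Q$ are functions of $z$, Condition 3 gives
\begin{equation}\label{mu}
\E(\mu_Q^2\mid z)\le\E(\|U_Q'E_QV_Q\|_F^2\mid z)\le(2d+1)^2\sigma^2 .
\end{equation}
We take $C_1\ge M^2C_0$, so that Proposition \ref{prop}(ii) applies to the cells of $H$. Together with (\ref{balance}), it shows that, for each cell $Q$ at bandwidth $h_k$,
\begin{equation}\label{lam}
\big(\E\lambda_{Q,k+1}^{-24}\big)^{1/24}\le C\psi_k .
\end{equation}

(i) We have $Y_Q-\diag(P)Z_Q=\diag(\beta-P)Z_Q+\Xi_Q+E_Q$, and $\Xi_Q$ has rank at most $d$. By Lemma \ref{median}, the statistics in (\ref{estA}) satisfy (\ref{bracket}) with $e=\max_Q\mu_Q/\lambda_{Q,2d+1}$. There are $M^q$ cells, so (\ref{mu}) and (\ref{lam}) give $\E e^2\le C\psi_{2d}^2$. Now apply Lemma \ref{fit}.

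(ii) We proceed in three steps.

\emph{Step 1: the noise in $\Phi$.} Let $N_B(v)$ be the matrix in braces in (\ref{cancel}). For a cell $Q$ of $H$, put
\[
\eta_Q=\max_B\ \sup_{v\in\cV_Q,\,|v|=1}\|[N_B(v)]_B\|.
\]
The rows of $U_B$ are the transposes of $u_i=\Lambda_B^{-1}V_B'z_i$, and $|u_i|\le|z_i|/\lambda_{B,2d+1}$. We have
\[
[N_B(v)]_B=\sum_{s_i\in B}(\ve_i'v)u_iu_i'-\sum_{s_i\in B}(z_i'v)u_i\ve_i'V_B\Lambda_B^{-1}.
\]
Let $v$ be a unit vector depending only on $z$. Given $z$, each sum has centred and uncorrelated terms. The conditional means of their squared Frobenius norms are therefore at most
\[
\sigma^2\sum_{s_i\in B}|u_i|^4\qquad\text{and}\qquad
(2d+1)\sigma^2\lambda_{B,2d+1}^{-2}\sum_{s_i\in B}|z_i|^2|u_i|^2 .
\]
Since $N_B$ is linear in $v$, we have $\eta_Q^2\le\sum_B\sum_{j\le d+1}\|[N_B(v_j)]_B\|_F^2$, where the $v_j$ are the columns of $V_Q$. Hence
\begin{equation}\label{eta}
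\E(\eta_Q^2\mid z)\le4(d+1)^2\sigma^2\zeta^2 .
\end{equation}
The blocks have fixed size, so $\lambda_{B,2d+1}^{-4}$ has $L_6$ norm at most $C(np)^{-2}$ by Proposition \ref{prop}(ii). The $z_t(s_i)$ are Gaussian with bounded variances, so $\sum_i|z_i|^4$ has $L_6$ norm at most $Cpn^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{zetab}
\E(p\zeta^2)^3\le C .
\end{equation}

\emph{Step 2: the contrast.} For $v\in\RR^n$ put $\xi^v(s)=\sum_tv_t\xi_t(s)$. This function lies in the span of the loadings, and $\Xi_Bv$ is its vector of values in $B$. Since $\cV_Q$ has dimension $d+1$, it contains a unit vector $v_Q^*$ orthogonal to the $d$ factor series. By (\ref{cancel}) and Lemma \ref{median}, in every model in $\cA_d$,
\begin{equation}\label{star}
\xi^{v_Q^*}\equiv0,\qquad\Phi(v_Q^*)\le\eta_Q .
\end{equation}
In $\cR_d$, Lemma \ref{sign} applies to $\xi^v$. Lemma \ref{median} on the resulting block gives
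\begin{equation}\label{left}
\|\xi^v\|_\infty\le2\{\Phi(v)+\eta_Q\}\quad\text{for all unit }v\in\cV_Q .
\end{equation}
In particular, $\|\xi^{\wh v_Q}\|_\infty\le4\eta_Q$.

\emph{Step 3: the local fit.} For a unit vector $v\in\cV_Q$,
\[
m_Q(P;v)=\frac{\sum_{s_i\in Q}(z_i'v)^2(\beta-P)(s_i)}{\sum_{s_i\in Q}(z_i'v)^2}
+\frac{(Z_Qv)'(\Xi_Q+E_Q)v}{|Z_Qv|^2}.
\]
The first term is a weighted mean of values of $\beta-P$ in $Q$. The vectors $v$ and $Z_Qv$ lie in the column spaces of $V_Q$ and $U_Q$. So the second term is at most
\begin{equation}\label{ev}
e_Q(v)=\frac{\sqrt p\,\|\xi^v\|_\infty+\mu_Q}{|Z_Qv|}
\end{equation}
in absolute value. Thus, for any choice of unit vectors $v_Q\in\cV_Q$, the numbers $m_Q(P;v_Q)$ satisfy (\ref{bracket}) with $e=\max_Qe_Q(v_Q)$.

Take $v_Q=\wh v_Q$ and use $|Z_Qv|\ge\lambda_{Q,d+1}$. Lemma \ref{fit}, (\ref{mu}) and (\ref{eta}) give
\begin{equation}\label{cond}
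\E\big[\{\wt\beta(s_0)-\beta(s_0)\}^2\mid z\big]\le Ch^{2\alpha}+C(1+p\zeta^2)\sum_Q\lambda_{Q,d+1}^{-2}.
\end{equation}
Part (ii) follows from (\ref{lam}), (\ref{zetab}) and H\"older's inequality.

(iii) We prove a bound for every $\cE_{d_0}$ with $d_0\le d$, since it is needed again below. Let $d_0\ge1$, and let $X$ be the $n\times d_0$ matrix of factors. Let $V^{(1)}$ consist of the first $d-d_0+1$ columns of $V_Q$, and $V^{(2)}$ of the next $d_0$. Put $G_j=p^{\delta/2}X'V^{(j)}$.

Given $z$, the entries of $(G_1,G_2)$ are centred Gaussian, with covariance eigenvalues in $[1/L,L]$. Their density is therefore at most a constant times that of i.i.d.\ $N(0,L)$ entries. As $G_2$ is a square matrix of fixed order, $\|G_1\|$ and $\|G_2^{-1}\|$ are $O_p(1)$, uniformly over $\cE_{d_0}$.

Write a unit vector of $\cV_Q$ as $v=V^{(1)}b_1+V^{(2)}b_2$. The loadings are orthonormal, so
\[
|G_1b_1+G_2b_2|=p^{\delta/2}\|\xi^v\|_{L_2}\le p^{\delta/2}\|\xi^v\|_\infty .
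\]
It follows that
\[
1\le|b_1|+|b_2|\le(1+\|G_2^{-1}\|\,\|G_1\|)|b_1|+\|G_2^{-1}\|p^{\delta/2}\|\xi^v\|_\infty .
\]
Since $|Z_Qv|\ge\lambda_{Q,d-d_0+1}|b_1|$, we obtain
\begin{equation}\label{exo}
|Z_Qv|\ge\lambda_{Q,d-d_0+1}\,
\frac{1-\|G_2^{-1}\|p^{\delta/2}\|\xi^v\|_\infty}{1+\|G_2^{-1}\|\,\|G_1\|}.
\end{equation}
For $d_0=0$ this holds with the fraction replaced by one.

Now take $d_0=d$, $h=h_0$ and $v=\wh v_Q$. By Steps 1 and 2, $\|\xi^v\|_\infty=O_p(p^{-1/2})$. As $\delta<1$, the numerator in (\ref{exo}) tends to one in probability. Hence $1/|Z_Qv|=O_p(\psi_0)$ by (\ref{lam}), and $e_Q(v)=O_p(\psi_0)$. Lemma \ref{fit} gives (iii).\qed

\noindent{\bf Proof of Theorem \ref{thci}.}
(i) Let $\PP_0$ be the given model. Use the construction in the proof of Theorem \ref{thlow} with $k=d-d_0$. Let $\PP_1$ have coefficient $\beta+g$ and latent field
\[
\xi_t-\sum_{|\kappa|<r}g_\kappa D^\kappa z_t(s_0).
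\]
This model has at most $d$ factors, and it lies in $\cA_d$ for small $\epsilon$. The two signals differ by $gR_t$, so (\ref{tv}) holds. Choose $\epsilon$ so that the total variation distance is at most $\gamma$. Under $\PP_0$, the interval contains $\beta(s_0)$ with probability at least $1-\gamma$, and it contains $\beta(s_0)+g(s_0)$ with probability at least $1-2\gamma$. It contains both with probability at least $1-3\gamma$.

(ii) The $d+1$ bandwidths involve $(d+1)M^q$ cells. Bounds (\ref{mu}) and (\ref{eta}) hold throughout $\cA_d$. By Markov's inequality and the choice of $T$ in (\ref{zeta}), with probability at least $1-\gamma$ we have $\mu_Q\le T$ and $\eta_Q\le T\zeta$ for all these cells. On this event, (\ref{star}) and (\ref{ev}) show that $P=P_\beta$ and $v=v_Q^*$ satisfy (\ref{admiss}). Hence $\beta(s_0)\in\wh I$.

For the length, put $k=d$ in $\cR_d$ and $k=d-d_0$ in $\cE_{d_0}$. Let $P$ be admissible at bandwidth $h_k$, and let $v_Q$ be the vectors in (\ref{admiss}). The following bounds hold simultaneously for all such $P$ and $v_Q$. By (\ref{left}), (\ref{eta}) and (\ref{zetab}),
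\[
\|\xi^{v_Q}\|_\infty\le2(T\zeta+\eta_Q)=O_p(p^{-1/2}).
\]
In $\cR_d$ we use $|Z_Qv_Q|\ge\lambda_{Q,d+1}$, and in $\cE_{d_0}$ we use (\ref{exo}). In both cases (\ref{lam}) gives $1/|Z_Qv_Q|=O_p(\psi_k)$. So $e_Q(v_Q)=O_p(\psi_k)$ by (\ref{ev}), and $m_Q(P;v_Q)=O_p(\psi_k)$ by (\ref{admiss}). By (\ref{coercive}), the whole set $I_k$ lies within $O_p(\psi_k)$ of $\beta(s_0)$. The same is then true of $\wh I$.\qed

\noindent{\bf Proof of Theorem \ref{thkrig}.}
We first construct the split. Tile $\cS$ by congruent cubes with side between $5C_0p^{-1/q}$ and $10C_0p^{-1/q}$. By Condition 1, the interior of each tile contains at least two sites. Assign one to $\cS_1$ and another to $\cS_2$, and assign all remaining sites arbitrarily. Both sets satisfy the counting bounds of Condition 1, with the same $p$ and a larger $C_0$. We choose $C_1$ for this larger constant.

\emph{Upper bound.} The proof of Theorem \ref{thup} uses only the counting bounds of Condition 1. So (\ref{cond}) holds for the estimator based on $\cS_1$, with any site $s_i$ in place of $s_0$. Write
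\[
y_i^*=\xi_i+\ve_i+\Delta_i,\qquad\Delta_i=\{\beta(s_i)-\wt\beta(s_i)\}z_i .
\]
Multiply (\ref{cond}) by $|z_i|^2$ and apply H\"older's inequality with exponents $3,3,3$. By (\ref{lam}) and (\ref{zetab}),
\begin{equation}\label{Delta}
\E|\Delta_i|^2\le Cn\psi_d^2\qquad(i=1,\dots,p).
\end{equation}

Let a bar with subscript $B$ denote an average over $\cS_1\cap B$. By Lemma \ref{sign}, every $\varphi$ in the span of the loadings satisfies $|\varphi(s_0)|\le2\max_B|\bar\varphi_B|$. By the Hahn--Banach theorem, there are deterministic numbers $c_B$ with $\sum_B|c_B|\le2$ such that $\varphi(s_0)=\sum_Bc_B\bar\varphi_B$ for all these $\varphi$. Hence
\[
\xi_0=\sum_Bc_B\bar y^*_B-\sum_Bc_B(\bar\ve_B+\bar\Delta_B).
\]
The first sum lies in the range of $\Pi$. Each block contains at least $cp$ sites of $\cS_1$. With (\ref{Delta}), this gives
\begin{equation}\label{proj}
\E|\xi_0-\Pi\xi_0|^2\le Cn(p^{-1}+\psi_d^2).
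\end{equation}

Next put $h=h_d$. The weights $w_i$ reproduce polynomials of degree less than $\alpha$. By (\ref{norming}) for $\cS_2$, the least squares fit $P$ to any data vector $u$ satisfies $P(s_0)^2\le C|u|^2/(ph^q)$. Therefore $\sum_iw_i^2\le C/(ph^q)$ and $\sum_i|w_i|\le C$. Now
\[
\wh\xi_0-\Pi\xi_0=\Pi\Big(\sum_iw_i\xi_i-\xi_0\Big)+\Pi\sum_iw_i\Delta_i+\Pi\sum_iw_i\ve_i .
\]
By Taylor's theorem and (\ref{regular}), $|\sum_iw_i\xi_t(s_i)-\xi_t(s_0)|\le Ch^\alpha\sup_s|\xi_t(s)|$. So the first term has mean squared norm at most $Cnh^{2\alpha}$. For the second term, (\ref{Delta}) gives the bound $Cn\psi_d^2$.

For the third term, condition on $z$, the factors and the nugget on $\cS_1$. This fixes $\Pi$, whose rank is at most $M^q$. By Condition 3, $\sum_iw_i\ve_i$ is then centred, and its covariance matrix has norm at most $\sigma^2\sum_iw_i^2$. The third term thus has mean squared norm at most $C/(ph^q)$, which is at most $Cn\psi_d^2$ by (\ref{balance}). Together with (\ref{proj}), this proves the upper bound.

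\emph{Lower bound.} Let $\mathcal T$ be $\{1,\dots,n\}$ or a single time point, let $n'$ be its size, and average squared errors over $\mathcal T$. There is $c_*>0$ such that $\PP(\chi^2_m\le c_*m)\le1/10$ for all $m\ge1$. It is enough to prove the bound separately with $\psi_d^2$ and with $p^{-1}$.

Take the two models used for $\cR_d$ in the proof of Theorem \ref{thlow}, with $\epsilon$ so small that their total variation distance is at most $1/10$. Their latent fields at $s_0$ differ by $g(s_0)z_t(s_0)$. By Condition 2, $\sum_{t\in\mathcal T}z_t(s_0)^2$ is stochastically at least $c\chi^2_{n'}$. So, outside an event of probability at most $1/10$, the two targets are at root mean square distance at least $2c'\psi_d$ for some $c'>0$. Let $A_j$ be the event that the predictor is at distance less than $c'\psi_d$ from target $j$. The bound (\ref{tv}) concerns the joint laws including the latent variables, so
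\[
\PP_0(A_0)+\PP_1(A_1)\le\PP_0(A_0)+\PP_0(A_1)+\tfrac1{10}\le1+\tfrac2{10}.
\]
Under one of the two models, the error is therefore at least $c'\psi_d$ with probability at least $2/5$.

Finally take $\beta=0$, the loadings $a_j^0$, i.i.d.\ standard normal factors independent of $z$, and an independent i.i.d.\ $N(0,\sigma^2)$ nugget. Reveal all factors except the first, whose loading is $a_1^0\equiv1$. Given this information and the data, the $\xi_t(s_0)$ are independent normal variables with variance $\sigma^2/(\sigma^2+p)$. The sum of squared errors of any predictor, divided by this variance, is then noncentral chi-squared with $n'$ degrees of freedom. So the average squared error is at least $c_*\sigma^2/(\sigma^2+p)$ with probability at least $9/10$.\qed

\end{document}
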